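# THE DAMPED NEWTON METHOD HAS OPTIMAL ORDER OF COMPLEXITY UNDER HADAMARD'S CONDITION IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

We consider the least squares problem

$$\|F(x)\|^2\to\min \tag{1}$$

for a differentiable operator F between real Hilbert spaces. Suppose that the range of $F'(x)$ is a fixed closed subspace, with orthogonal projector Π, and that on the whole space

$$\|[F'(x)]^+\|\leqslant C,\qquad \|F'(x)-F'(x')\|\leqslant L\|x-x'\|. \tag{2}$$

For invertible $F'(x)$ the first inequality is Hadamard's condition. Vaarmann [1] showed that in this situation the damped methods

$$x_{k+1}=x_k-\varepsilon_kD_kF(x_k),\qquad D_k\approx[F'(x_k)]^+, \tag{3}$$

can be made to converge from an arbitrarily poor starting point. They include the Newton, Gauss–Newton and Levenberg–Marquardt methods. The price is an initial damping factor of order $1/h$, where

$$h=C^2L\,\|\Pi F(x_0)\|.$$

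The methods of Nesterov [2] and of Polyak and Tremba [3] likewise take $O(h)$ steps before quadratic convergence sets in. Is this slow phase a defect of damping, or does it belong to the problem?

We prove that it belongs to the problem, even when $F'(x)$ is everywhere invertible. In an infinite-dimensional space, no method can be guaranteed to halve the residual in fewer than a constant times h rounds of evaluations (Theorem 1). The method may be randomized, may use derivatives of all orders, and may evaluate at any finite number of points in each round. For fixed p and $\gamma>0$ the bound persists when the derivatives of orders $2,\dots,p$ are bounded and the condition number is at most $h^\gamma$. It follows that the number of rounds needed to reach $C^2L\|\Pi F(x)\|\leqslant\tau$ is of the exact order

$$h+\log\log(1/\tau)\qquad(h\geqslant1,\ \tau\leqslant1/4),$$

and that suitably damped methods (3) attain this order (Theorem 2).

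The closest earlier lower bounds known to us are those of Yudin and Gasnikov [4], for methods subject to a linear span condition. The construction in [4, Section 5.1] starts from one equation in many unknowns, given by a zero-chain in the sense of Carmon, Duchi, Hinder and Sidford [5], and adds equations that do not interact with it. The derivative of such a system has a kernel. With an invertible derivative all unknowns must be determined, and yet the full Jacobian must not disclose the undiscovered ones.

We borrow the zero-chain principle and the device of hiding coordinates in a space of high dimension [5, 6]. Lower bounds of order $\log\log(1/\tau)$ are known in convex minimization [6, 7]. The new part is the construction in Sections 2 and 3, which joins two hard systems into one that is twice as hard. Its coefficients are large only where they act on very slowly varying quantities, so its losses are summable over all doublings.

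**1.** Let H be a real Hilbert space and $x_0=0$. A *method* for operators $F:H\to H$ works in rounds. In each round it chooses finitely many points and receives any information determined by the germs of F at these points, for instance all derivatives. After the last round it outputs a point. Its choices depend measurably on the earlier answers and on a random seed.

Call a map $A:\mathbb R^n\to\mathbb R^n$ *ρ-triangular* if, for every j, on the set $\{|\xi_i|<\rho \text{ for all } i\geqslant j\}$ we have $A_i(\xi)=\xi_i$ for $i>j$, while $A_1,\dots,A_j$ depend only on $\xi_1,\dots,\xi_j$. For orthonormal $u_1,\dots,u_n\in H$ put

$$F(x)=x+\sum_{i=1}^n\bigl(A_i(\xi)-\xi_i\bigr)u_i,\qquad \xi_i=\langle x,u_i\rangle. \tag{4}$$

**Lemma 1.** *Let A be ρ-triangular, $\dim H=\infty$ and $\delta>0$. For every method with at most $n-1$ rounds there are $u_1,\dots,u_n$ such that, on the operator (4), with probability at least $1-\delta$ all evaluation points and the output satisfy $|\xi_n|<\rho$. For a deterministic method with one point per round, $\dim H\geqslant2n$ suffices.*

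Proof. Add empty rounds if necessary, and regard the output as round n. Put

$$F_j(x)=x+\sum_{i\leqslant j}\bigl(A_i(\xi_1,\dots,\xi_j,0,\dots,0)-\xi_i\bigr)u_i .$$

Then $F=F_j$ on the open set $\{|\xi_i|<\rho \text{ for all } i\geqslant j\}$.

Suppose $u_1,\dots,u_{j-1}$ have been chosen, and answer each round $i<j$ by means of $F_i$. This defines the random finite set $X_j$ of all points of rounds $1,\dots,j$. An orthonormal sequence tends weakly to zero. Hence there is a unit vector $u_j\perp u_1,\dots,u_{j-1}$ such that $|\langle x,u_j\rangle|<\rho$ on $X_j$ with probability at least $1-\delta/n$.

If all these n events occur, every answer given is a true answer for F, and $|\xi_n|<\rho$ on $X_n$. In the deterministic case take $u_j\perp X_j$ as well. ∎

**2.** Two systems will be joined by the following map of the plane. Subscripts that name variables denote partial derivatives.

**Lemma 2.** *Let $p\geqslant2$ and $\lambda>1$. There are constants $B\geqslant3$, $E\geqslant 1$, ν and $\Lambda_0$ with the following property. Let $\Lambda\geqslant\Lambda_0$, $5\leqslant\Lambda'\leqslant\Lambda$ and $\Lambda_*=\Lambda+\Lambda'+E$. Call c inner if $1\leqslant c\leqslant\Lambda$, call t inner if $1\leqslant t\leqslant\Lambda'$, and let s stand for either variable. There is a $C^\infty$ map $T(c,t)=(Y,W)$ of $\mathbb R^2$ such that:*

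1° *If t is inner and $c\leqslant\Lambda$, then $W=t$ and Y depends only on c. If both variables are inner, then $T(c,t)=(c,t)$. If s is inner, then $|T_s|=1$.*

2° $dc^2+dt^2\leqslant(1+1/\Lambda)(dY^2+B^2dW^2)$.

3° $\|T^{(j)}\|\leqslant\Lambda^\nu$ *for* $1\leqslant j\leqslant p$, $\ |Y|\,\|Y^{(j)}\|\leqslant\Lambda^\nu$ *for* $2\leqslant j\leqslant p$, *and* $|YY_s|\leqslant\Lambda^\nu(1+|s|)$.

4° *If $Y>\Lambda_*$, then $t>\Lambda'$, $W_t=0$, $|W_c|\geqslant1/2$ and $Y_t\geqslant2$. Moreover $Y_c=0$ for inner c.*

5° *If $Y<-E$, then $Y_c=0$ for $c\geqslant1$, and $Y_t=0$ for inner t. The variables with $s<1$ satisfy $\sum Y_s^2\leqslant\lambda^2$ and $|YY_s|\leqslant\lambda|s|$.*

Proof. Fix $\varepsilon\leqslant1/30$, small in terms of $\lambda-1$, and put $\lambda_0=1+8\varepsilon$. Constants may depend on p and λ, and Λ is large. We write $X\lesssim X'$ for $X\leqslant\Lambda^{\rm const}X'$, and $\Delta^2=dY^2+B^2dW^2$. All auxiliary functions of one variable are $C^\infty$, with transitions of fixed shape unless stated otherwise.

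We first construct a map $\Psi(a,b)$ for $a\leqslant\Lambda+2$, then a map Φ on the whole plane, and finally T. The components of each are denoted by Y, W. Put

$$e(\theta)=(\cos\theta,-\sin\theta),\qquad e^\perp(\theta)=(\sin\theta,\cos\theta).$$

If $Z'(z)=v(z)e^\perp(\theta(z))$, then the map $Z(z)+xe(\theta(z))$ has the orthogonal partial derivatives

$$e(\theta)\quad\text{and}\quad(v-x\theta')\,e^\perp(\theta). \tag{5}$$

*a) Two homogeneous functions.* Let k be convex, zero on $(-\infty,\varepsilon]$ and positive elsewhere, with $k(1)=1$ and $k'\leqslant1+2\varepsilon$. For $\max(\alpha,\beta)>0$ define $N(\alpha,\beta)>0$ by

$$k(\alpha/N)^2+k(\beta/N)^2=1 .$$

The function N is smooth and homogeneous of degree one, and $N\geqslant\max(\alpha,\beta)$. Also $N_\alpha=0$ exactly when $\alpha\leqslant\varepsilon N$, and then $N=\beta$.

On $[0,1]$ we have $x-2\varepsilon\leqslant k(x)\leqslant x$ and $xk'(x)\geqslant k(x)$. Implicit differentiation therefore gives, in the quadrant $\alpha,\beta\geqslant0$ with polar coordinates $(r,\psi)$,

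$$\frac r{1+3\varepsilon}\leqslant N\leqslant r,\qquad0\leqslant NN_\alpha\leqslant(1+2\varepsilon)\alpha,\qquad|\nabla N|\leqslant1+6\varepsilon. \tag{6}$$

The same statements hold with α and β interchanged.

In the same quadrant put $G=-\mu r(\exp(\psi/\varepsilon)-1)$, with $\mu>0$ so small that $|\nabla G|\leqslant\varepsilon$. Then $G_\beta$ is negative and bounded away from zero. Further, $G_\alpha>0$ for $\psi>0$, because $\exp x-1<x\exp x$ for $x>0$ and $\psi\cos\psi\leqslant\sin\psi$. Since $|G_r|\leqslant\varepsilon|G_\psi|/r$, the level lines of G make an angle at most ε with the radius.

*b) The half-plane $b\leqslant0$.* Let $\theta(b)$ decrease from $\pi/2$ for $b\leqslant-5$ to 0 for $b\geqslant-4$. Let $Z'=ve^\perp(\theta)$, with $Z(b)=(-3,b)$ for $b\geqslant-4$. Here $v\geqslant1$ equals 1 outside $[-6,-5]$ and is chosen so that $Z_1(b)=b$ for $b\leqslant-6$. This is possible since $Z_1(-5)\geqslant-4$. For $a\geqslant-3$ put

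$$\Theta(a,b)=Z(b)+(a+3)e(\theta(b)).$$

By (5), $\Theta_b=qe^\perp(\theta)$ with $q\geqslant1$. Also $\Theta_1\geqslant\min(a,b)$.

Choose four monotone functions:

- $\chi(a)$ is 0 for $a\leqslant-2$ and 1 for $a\geqslant-1$;
- $\hat a(a)$ equals a for $a\geqslant-2$ and is a constant $\geqslant-3$ for $a\leqslant-3$;
- $\alpha(a)$ equals $-a$ for $a\leqslant-1$ and is a constant $\geqslant1/2$ for $a\geqslant0$;
- $\beta(b)$ is 0 for $b\geqslant b_0$, where $\theta(b_0)=\pi/3$, with $-1\leqslant\beta'<0$ for $b<b_0$ and $\beta'=-1$ for $b\leqslant-5$.

Define Ψ by

$$Y=\chi\,\Theta_1(a,b)-(1-\chi)N(-a,-b),\qquad W=\Theta_2(\hat a,b)+G(\alpha(a),\beta(b)).$$

For $b\geqslant0$ these formulas would give the identity. We have

$$Y_a=\chi\cos\theta+(1-\chi)N_\alpha+\chi'(\Theta_1+N)\geqslant0,\qquad Y_b=\chi q\sin\theta+(1-\chi)N_\beta\geqslant0,$$

$$W_a=-\hat a'\sin\theta+\alpha'G_\alpha\leqslant0,\qquad W_b=q(\hat a,b)\cos\theta+\beta'G_\beta\geqslant{\rm const}>0.$$

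The Jacobian $Y_aW_b-Y_bW_a$ is positive. This is clear if $Y_a>0$. If $Y_a=0$ and $\chi>0$, then $\theta=\pi/2$ and $\hat a'=1$, so $Y_b>0>W_a$. If $Y_a=\chi=0$, then $N_\alpha=0$, so $b\leqslant a/\varepsilon$, $Y_b=1$ and $W_a\leqslant-G_\alpha<0$.

We claim that for some constant $r_0\geqslant7$ the following holds in the region $a,b\leqslant0$, $\min(a,b)\leqslant-r_0$: we have $Y=-N(-a,-b)$, and the tangent $(W_b,-W_a)$ to the level line of W makes an angle at most $2\varepsilon$ with $(-a,-b)$.

The first assertion holds because $\Theta_1=b=-N$ for $-2\leqslant a\leqslant0$ and large $|b|$. For the second there are three cases.

- If $a\leqslant-3$ and $b\leqslant-6$, it follows from the property of the level lines of G.
- If $-6\leqslant b\leqslant0$ and $a\to-\infty$, then $W_a\to0$.
- If $-3\leqslant a\leqslant0$ and $b\to-\infty$, then $W_b/|W_a|\leqslant\varepsilon+o(1)$. Indeed $W_b=|G_\beta|$, while $|W_a|\geqslant1$ for $a\geqslant-2$ and $|W_a|\geqslant G_\alpha$ for $a\leqslant-2$.

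By (6), the derivative of Y along the unit tangent is at least $1-6\varepsilon$ in this region. Together with compactness, this bounds the Jacobian below by a constant in the whole quadrant $a,b\leqslant0$, where the derivatives of Ψ are bounded. For a large constant B, the Cauchy–Schwarz inequality now gives

$$da^2+db^2\leqslant\lambda_0^2\Delta^2\qquad(a,b\leqslant0,\ \min(a,b)\leqslant-r_0). \tag{7}$$

*c) The half-plane $b\geqslant0$.* Let $\theta(z)$ now increase from 0 for $z\leqslant1$ to $\pi/2$ for $z\geqslant z_1$, so slowly that $z\theta'\leqslant\varepsilon$. Let $Z'=ve^\perp(\theta)$, with $Z(z)=(-z_1,z)$ for $z\leqslant1$. Here $v\geqslant1$ equals 1 outside $[z_1,z_1+1]$ and is chosen so that $Z_1(z)=z$ for $z\geqslant z_1+1$. Note that $Z_1(z_1)\leqslant0$.

Let $\varrho=\varrho_0(-a/\Lambda)$, where $\varrho_0$ is convex, equals 1 on $(-\infty,0]$ and is the identity on $[2,\infty)$. Put

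$$a_*=\Lambda+2+z_1,\qquad x=(a-a_*)/\varrho,\qquad z=(b-\Lambda'-1)/\varrho,$$

$$\Psi(a,b)=(a_*,\Lambda'+1)+\varrho\,\bigl[Z(z)+(x+z_1)e(\theta(z))\bigr].$$

For $a\leqslant\Lambda+2$ we have $-3\Lambda\leqslant x\leqslant-z_1$. For $z\leqslant1$ the map is the identity, so the two halves fit smoothly. Everywhere in this half, $Y\geqslant a$. Moreover $Y\leqslant a_*$ for $z\leqslant z_1$, and $Y=a_*+b-\Lambda'-1$ for $z\geqslant z_1+1$.

By (5), $\Psi_b=qe^\perp(\theta)$ with $q\geqslant1$, and

$$\Psi_a-e(\theta)=\varrho'\bigl[Z-zZ'+z_1e(\theta)+(x+z_1)z\theta'e^\perp(\theta)\bigr].$$

Since $|\varrho'|\leqslant1/\Lambda$ and $Z-zZ'$ is bounded,

$$|\Psi_a-e(\theta)|\leqslant4\varepsilon,\qquad\det\Psi'\geqslant1/2,\qquad|da|\leqslant\lambda_0\Delta. \tag{8}$$

In the zone $1\leqslant z\leqslant z_1+1$ we have $|Y|\lesssim\varrho\leqslant\min(1+|a|,b)$. By homogeneity in $(a-a_*,\,b-\Lambda'-1,\,\varrho)$, the derivatives of Ψ of orders $2,\dots,p$ are $\lesssim1/\varrho$ there.

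For $0\leqslant a\leqslant\Lambda+2$, both halves have the form

$$\Psi_a=e(\theta),\qquad\Psi_b=qe^\perp(\theta)+(0,g),\qquad q\geqslant1,\quad0\leqslant g\leqslant\varepsilon, \tag{9}$$

where $g=0$ unless $b<0$ and $\theta\geqslant\pi/3$. If $g=0$, then $da=\cos\theta\,dY-\sin\theta\,dW$. Otherwise $|da|\leqslant(\frac12+\varepsilon)|dY|+|dW|$. In either case

$$|da|\leqslant\Delta. \tag{10}$$

*d) Continuation to large a.* Let $\varphi(a)$ increase from 0 for $a\leqslant\Lambda+1$ to $\pi/2$ for $a\geqslant\Lambda+2$. Let $\sigma_1'=\cos\varphi$ and $\sigma_2'=\sin\varphi$, with $\sigma_1=a$ and $\sigma_2=0$ for $a\leqslant\Lambda+1$.

Put $b_1=\Lambda'+z_1+2$. Let $\omega(b)$ vanish for $b\leqslant-7$ and be constant for $b\geqslant b_1$, with $0\leqslant\omega'\leqslant1$ everywhere and $\omega'=1$ on $[-6,b_1-1]$. Let $\omega_1=\omega$ for $b\leqslant b_1$. Beyond $b_1$, let $\omega_1$ decrease to zero over a length $O(\Lambda)$, with slope at least $-1/2$ and bounded derivatives. Define

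$$\Phi(a,b)=\Psi(\sigma_1(a),b)+\bigl(\omega_1\sin\varphi,\ \omega(\cos\varphi-1)-\sigma_2\bigr).$$

Thus $\Phi=\Psi$ for $a\leqslant\Lambda+1$. For $a\geqslant0$ and $b\leqslant b_1$, (9) gives

$$\det\Phi'=\cos\varphi\,[q+\omega'(\cos(\varphi-\theta)-\cos\theta)]+\sin\varphi\,[q\sin\theta+\omega'\sin\varphi]$$
$$+\ \omega\varphi'\,[q\cos(\varphi-\theta)+\omega'(1-\cos\varphi)]+gY_a .$$

The last two terms are nonnegative. If $\omega'=1$, the first two brackets are at least $\cos\varphi$ and $\sin\varphi$ respectively. Otherwise $\theta=\pi/2$ and both are at least 1. So $\det\Phi'\geqslant1$. For $a\geqslant0$ and $b\geqslant b_1$,

$$W_b=0,\qquad|W_a|\geqslant1,\qquad Y_b\geqslant1/2. \tag{11}$$

For all a and $0\leqslant b\leqslant\Lambda'+1$,

$$\Phi_a=(1+\omega\varphi')e(\varphi),\qquad\Phi_b=e^\perp(\varphi). \tag{12}$$

The derivatives of Φ of orders $1,\dots,p$ are $\lesssim1$, and its Jacobian is bounded below. Hence $|da|+|db|\lesssim\Delta$ on the whole plane.

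The other estimates of 3° also hold for Φ. Outside a set on which $|Y|\lesssim1$, either Y is one of the functions a, $b+{\rm const}$, $-N(-a,-b)$, or the point lies in the zone $1\leqslant z\leqslant z_1+1$. These cases are covered by (6) and part c).

*e) Stretching.* Choose K with $4\leqslant K\lesssim1$ so that $da^2+db^2\leqslant K^2\Delta^2/\Lambda$ everywhere. Define $a(c)$ by $a=c$ on $[1,\Lambda]$ and $a'=f(a)$. Here $1\leqslant f\leqslant K$, the derivatives of f are $O(K)$, and

- $f=1$ on $[1,\Lambda]$;
- $f=K$ on $[-r_0,0]\cup[\Lambda+1,\infty)$;
- $f\geqslant\lambda_0$ on $(-\infty,0]$, and $f=\lambda_0$ on $(-\infty,-r_0-1]$.

Define $b(t)$ in the same way with Λ′, and put $T(c,t)=\Phi(a(c),b(t))$.

Property 1° follows from the construction, (9) and (12). Property 3° passes from Φ to T, since $a''$ and $b''$ vanish unless $|a|\lesssim1$ and $|b|\lesssim1$ respectively.

In 2°, the variables stretched by K contribute at most $\Delta^2/\Lambda$ together. The others contribute at most $\Delta^2$:

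- If $0\leqslant b\leqslant\Lambda'+1$, use (12).
- If $b\geqslant\Lambda'+1$ or $-r_0\leqslant b\leqslant0$, then t is stretched by K. Use (10) for $0\leqslant a\leqslant\Lambda+1$, and (7) or (8) for $a\leqslant-r_0$.
- If $b\leqslant-r_0$ and $a\leqslant0$, use (7).
- If $b\leqslant-r_0$ and $a\geqslant0$, then $db=dY$. For $a\leqslant\Lambda+1$ we also have $|da|\leqslant\varepsilon|dY|+|dW|$, so $da^2+db^2/\lambda_0^2\leqslant\Delta^2$.

For 4°, take $E\geqslant3z_1+12$. In the lower half the first component of Ψ is at most a, since $Y_b\geqslant0$. Also $\omega_1\leqslant b_1+7$. Hence $Y>\Lambda_*$ implies $z>z_1$ if $a\leqslant0$, and $b>b_1$ if $a\geqslant0$. In both cases $\theta=\pi/2$ and $b'(t)=K$, and 4° follows from (8), (9) and (11).

For 5°, take E so large that $Y\geqslant-E$ for $a\geqslant-r_0$, $-r_0\leqslant b\leqslant0$. Enlarge it so that $a\leqslant-\varepsilon E$ implies $a'=\lambda_0$ and $|a|\leqslant(1+\varepsilon)\lambda_0|c|$, and likewise for b. Let $Y<-E$.

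- If $b\geqslant0$, then $a\leqslant Y$ and $|Y_a|\leqslant1+4\varepsilon$, and $Y_b=0$ for $b\leqslant\Lambda'+1$.
- If $b\leqslant0\leqslant a$, then $Y=b$.
- If $a,b\leqslant0$, then $Y=-N(-a,-b)$. So (6) applies, $Y_a=0$ unless $a\leqslant-\varepsilon E$, and likewise for b.

In each case 5° holds with $1+O(\varepsilon)$ in place of λ, the implied constant being absolute. ∎

**3.** Fix p, λ and the constants of Lemma 2. A *chain* consists of a smooth 1-triangular map $A=(y,w):\mathbb R^n\to\mathbb R\times\mathbb R^{n-1}$ and a compact interval $I\supset[-1,1]$ such that

$$A(\xi)=\xi\ \text{ if all }|\xi_i|<1,\qquad y(\xi)\leqslant\max I\ \text{ if }|\xi_n|<1. \tag{13}$$

Let Γ be the least constant with $|d\xi|^2\leqslant\Gamma(dy^2+B^2|dw|^2)$, and let $L_j=\sup\|A^{(j)}\|$. We compute norms of derivatives on the diagonal $(v,\dots,v)$, $|v|=1$. In Hilbert spaces this gives the usual multilinear norm.

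Put $q_1=\|y'\|$ and $q_j={\rm dist}(y,I)\,\|y^{(j)}\|$ for $j\geqslant2$. Let $Q_j^-$ and $Q_j^+$ be the suprema of $q_j$ over the sets $\{y<\min I\}$ and $\{y>\max I\}$.

Take two chains $(y,w,I)$ and $(\tilde y,\tilde w,\tilde I)$ in separate variables, with $|I|=u(\Lambda-3)$, $|\tilde I|=u(\Lambda'-3)$ and $u\geqslant1$, where Λ and Λ′ are as in Lemma 2. Write $y=c_*+uc$ and $\tilde y=t_*+ut$, so that I and $\tilde I$ correspond to $[2,\Lambda-1]$ and $[2,\Lambda'-1]$. The *join* of the two chains is the map

$$(c_*+uY,\ w,\ t_*+uW,\ \tilde w)\quad\text{with the interval}\quad c_*+u[-E,\Lambda_*].$$

Below, a bar denotes the maximum over the two chains, and $m_j=\max(\bar Q_j^-,\bar Q_j^+)$. We write $[m]_j$ for the largest product $m_{j_1}\cdots m_{j_r}$ with $r\geqslant2$ and $j_1+\dots+j_r=j$, and put $[m]_1=0$. The symbol $[\bar L]_j$ is defined in the same way.

**Lemma 3.** *The join is a chain. If $P\geqslant2(\Lambda+1)\Lambda^\nu$, then for a constant $C_p$ and all $j\leqslant p$ it satisfies*

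$$\Gamma\leqslant(1+1/\Lambda)\bar\Gamma, \tag{14}$$

$$Q_j^-\leqslant\lambda\bar Q_j^-+P\tilde Q_j^++C_pP[m]_j,\qquad Q_j^+\leqslant Pm_j+C_pP[m]_j, \tag{15}$$

$$L_1\leqslant\bar L_1+Pm_1,\qquad L_j\leqslant\bar L_j+P\bigl(m_j+C_p[\bar L]_j\bigr)/u\quad(j\geqslant2). \tag{16}$$

Proof. Suppose that all variables from the j-th onward are less than 1 in modulus. If the j-th variable belongs to the first chain, then by (13) the second chain acts as the identity, t is inner and $c\leqslant\Lambda$. Triangularity then follows from 1°. If it belongs to the second chain, triangularity is inherited from that chain. Conditions (13) follow from 1° and 4°, and (14) follows from 2°.

If a variable s is not inner, the corresponding function y or $\tilde y$ is at a distance $ud_s$ from its interval, where

$$d_s\geqslant1,\qquad(\Lambda+1)d_s\geqslant1+|s|,\qquad d_s\geqslant|s|\ \text{ if }s<1.$$

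By the chain rule, the j-th derivative of $uT(c,t)$ equals

$$T_c\,y^{(j)}+T_t\,\tilde y^{(j)} \tag{17}$$

plus a bounded number of terms $u^{1-r}T^{(r)}$, $r\geqslant2$, applied to derivatives of $(y,\tilde y)$ of total order j. A unit direction splits as $(v,\tilde v)$ with $|v|^2+|\tilde v|^2=1$.

By 1°, the columns of $T'$ belonging to inner variables are orthonormal. So their part of (17), together with the derivatives of w and $\tilde w$, has norm at most $\bar L_j$. A variable that is not inner contributes at most $\Lambda^\nu m_1$ if $j=1$, and at most $\Lambda^\nu m_j/u$ if $j\geqslant2$. The terms with $r\geqslant2$ contribute at most $C_pP[\bar L]_j/u$. This proves (16).

Now let $Y\notin[-E,\Lambda_*]$. The distance from $c_*+uY$ to the new interval is at most $u|Y|$. By 4°, 5° and continuity, all partial derivatives of Y involving an inner variable vanish. By 3°, the terms with $r\geqslant2$ therefore contribute at most $C_pP[m]_j$ to $q_j$. The first component of (17) contributes at most $Pm_j$.

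If $Y<-E$, then 5° improves the last bound. The variables $s<1$ contribute at most $\lambda\bar Q_j^-$ together; for $j\geqslant2$ we use here $|v|^j+|\tilde v|^j\leqslant1$. A variable $c>\Lambda$ contributes nothing, and $t>\Lambda'$ contributes at most $P\tilde Q_j^+$. This proves (15). ∎

**Lemma 4.** *Let $\lambda^{4p^2}<2$. There is $\ell_0\geqslant1$ such that for every $\ell\geqslant\ell_0$ there exists a chain with*

$$n=2^{\ell-\ell_0+1}-1,\qquad2^{\ell+1}\leqslant|I|\leqslant2^{\ell+2},\qquad\Gamma\leqslant2,$$
$$L_1\leqslant\lambda^{4\ell},\qquad L_j\leqslant1\quad(2\leqslant j\leqslant p).$$

Proof. Put $P=\ell^{2\nu+3}$, $S=P^5$ and $M_j=\lambda^{3j^2\ell}$. We prove in addition that

$$Q_j^-\leqslant M_j,\qquad Q_j^+\leqslant M_j/P^2\qquad(1\leqslant j\leqslant p). \tag{18}$$

For a large $\ell=\ell_0$ take $n=1$, $y=\xi_1$ and $I=[-2^\ell,2^\ell]$. To pass from ℓ to $\ell+1$, put $u=|I|/(\ell^2-3)\geqslant2^\ell/\ell^2$ and perform three operations.

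In the first two, $m_j\leqslant2PM_j$. Since $j_1^2+\dots+j_r^2\leqslant j^2-2$ for $r\geqslant2$, the terms $C_pP[m]_j$ in (15) are at most $\ell^{O(1)}\lambda^{-6\ell}M_j\leqslant M_j/P$.

(i) Join two copies of the chain, with $\Lambda=\Lambda'=\ell^2$. By (15) and (18),

$$Q_j^-\leqslant(\lambda+2/P)M_j,\qquad Q_j^+\leqslant2PM_j.$$

(ii) Join the result with the chain in one variable given by $\tilde y=u\zeta(\xi/u)$ and $\tilde I=[-u,u]$. Here ζ is the identity on $(-\infty,1/2]$, $1\leqslant\zeta'\leqslant S$, and $\zeta'=S$ wherever $\zeta\geqslant1$. Its derivatives are bounded by powers of S.

Now $\Lambda=2\ell^2+2E+3$ and $\Lambda'=5$. The second chain has $\tilde\Gamma=\tilde Q_1^-=1$, $\tilde Q_1^+=S$, and $\tilde Q_j^\pm=0$ for $j\geqslant2$. Hence

$$Q_j^-\leqslant\lambda(\lambda+2/P)M_j+PS+M_j/P\leqslant\lambda^3M_j,\qquad Q_j^+\leqslant3P^2M_j.$$

(iii) Let $y_1$ be the right endpoint of the interval obtained. Replace y by $\eta(y)$, where η is the identity for $y\leqslant y_1$ and $\eta'=1/S$ for $y\geqslant y_1+u$. In between, let $1/S\leqslant\eta'\leqslant1$ and $\eta^{(j)}=O(1/u)$ for $j\geqslant2$. Move the right endpoint to $\eta(y_1+u)$.

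We again have a chain. Its $Q_j^-$ are unchanged, and its $Q_j^+$ are divided by at least S. This gives (18) for $\ell+1$.

Operation (iii) does not spoil the bound (14) from (ii). It changes y only where $Y>\Lambda_*$. There $t>\Lambda'$, so the last variable satisfies $S\,d\xi_n=u\,dt$. By 4°, $|dc|\leqslant2|dW|$ and $|dt|\leqslant|dY|/2+P|dW|$. Therefore

$$u^2dc^2+d\xi_n^2\leqslant u^2\bigl(dY^2/S^2+B^2dW^2\bigr)\leqslant d\eta^2+B^2u^2dW^2.$$

It remains to add up the losses. The three operations replace n by $2n+1$. They multiply $|I|$ by a factor between 2 and $2+O(\ell^{-2})$, and the bound for Γ by $1+O(\ell^{-2})$.

By (16), and the chain rule for (iii), $L_1$ grows by at most $\ell^{O(1)}\lambda^{3\ell}$. For $2\leqslant j\leqslant p$, $L_j$ grows by at most $\ell^{O(1)}(\lambda^{4p^2}/2)^\ell$, starting from $L_j=0$. The implied constants do not depend on $\ell_0$. The series of the last increments converges, as does $\sum\ell^{-2}$. So all the asserted bounds persist if $\ell_0$ is large enough. ∎

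**4.** Replacing $F(x)$ by $C^2L\,F(x/(CL))$, we may assume $C=L=1$ in (2).

**Theorem 1.** *Let $p\geqslant2$ and $\gamma>0$. There are $c_0>0$ and $h_0$, depending only on p and γ, with the following property. Let $h\geqslant h_0$, and let a method use at most $c_0h$ rounds.*

A. *If $\dim H=\infty$, then for every $\delta>0$ there is a $C^\infty$ diffeomorphism F of H such that $\|F(0)\|=h$ and, for all x,*

1° $\|[F'(x)]^{-1}\|\leqslant1$;

2° $\|F^{(j)}(x)\|\leqslant1$ *for* $2\leqslant j\leqslant p$;

3° $\|F'(x)\|\leqslant h^\gamma$,

*while with probability at least $1-\delta$ every evaluation point and the output satisfy $\|F(x)\|\geqslant h/2$.*

B. *If the method is deterministic and uses one point per round, the same holds with certainty whenever $\dim H\geqslant h$.*

Proof. Choose $\lambda>1$ with $\lambda^{4p^2}<2$ and $\lambda^4<2^\gamma$. Put $C_0=2B$ and $R=h/(2C_0^2)$. Take the chain of Lemma 4 for the largest ℓ with $2^{\ell+2}\leqslant R$. Then

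$$\max I\leqslant R,\qquad2n\leqslant h,\qquad n\geqslant2^{\ell-\ell_0}>c_0h,\quad\text{where }c_0=2^{-\ell_0-4}C_0^{-2}.$$

Subtract $2R$ from the first component of the chain; this preserves triangularity. Let $F_0$ be the corresponding operator (4). Then $\|F_0(0)\|=2R$ and

$$\|[F_0']^{-1}\|\leqslant C_0,\qquad\|F_0'\|\leqslant\lambda^{4\ell},\qquad\|F_0^{(j)}\|\leqslant1\quad(2\leqslant j\leqslant p).$$

By Hadamard's theorem, a $C^1$ map of $\mathbb R^n$ whose derivative has a uniformly bounded inverse is a diffeomorphism [8, Section 5.3]. Hence $F_0$ is a diffeomorphism of H.

The operator $F(x)=C_0^2F_0(x/C_0)$ has $\|F(0)\|=h$ and satisfies 1°–3° for large h. After rescaling, a method for F is a method for $F_0$ with at most $n-1$ rounds. Choose the vectors $u_i$ by Lemma 1. At a point with $|\xi_n|<1$, (13) gives $\langle F_0,u_1\rangle=y-2R\leqslant-R$. At the corresponding point, $\|F\|\geqslant C_0^2R=h/2$. ∎

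Remark 1. Chebyshev, Halley, tensor, multipoint and continuation methods all fall under Theorem 1. On this class they can improve the worst-case global phase of the damped Newton method by a constant factor at most.

**5.** We return to problem (1), with $C=L=1$, and write $r_k=\|\Pi F(x_k)\|$. Since $(I-\Pi)F$ is constant, the solutions of (1) are the zeros of $\Pi F$.

**Theorem 2.** *Let $h\geqslant1$ and $0<\tau\leqslant1/4$. Consider the operators whose derivative has constant closed range and which satisfy (2) and $r_0\leqslant h$.*

A. *Suppose that in (3)*

$$D_k=D_k\Pi,\qquad\|D_k\|\leqslant2,\qquad\|\Pi-F'(x_k)D_k\|\leqslant\min\{1/2,r_k\},\qquad\varepsilon_k=\min\{1,1/(8r_k)\}.$$

*Then $r_k\leqslant\tau$ after at most $32h+\log_2\log_2(1/\tau)+2$ steps.*

B. *Let $\dim H=\infty$. Suppose that a method finds a point with $\|F(x)\|\leqslant\tau$, with probability at least $2/3$, for every such $F:H\to H$ with everywhere invertible derivative. Then it uses at least $c_1\bigl(h+\log_2\log_2(1/\tau)\bigr)$ rounds, where $c_1>0$ is an absolute constant.*

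Proof. A. This is the standard argument (cf. [1, 3]). By Taylor's formula,

$$r_{k+1}\leqslant\bigl(1-\varepsilon_k+\varepsilon_k\min\{1/2,r_k\}\bigr)r_k+2\varepsilon_k^2r_k^2 .$$

Thus $r_{k+1}\leqslant r_k-1/32$ while $r_k\geqslant1/8$, and $3r_{k+1}\leqslant(3r_k)^2$ afterwards.

B. Let the method use m rounds. Theorem 1 gives $m>c_0h$ for $h\geqslant h_0$.

Next, let χ be smooth, equal to 0 on $(-\infty,1/4]$ and to 1 on $[1/2,\infty)$, with $|\chi'|,|\chi''|\leqslant D$. Put $n=m+1$, $a_1=1/2$, $a_{i+1}=a_i^2/(2D)$ and

$$A_1=\xi_1-a_1,\qquad A_{i+1}=\xi_{i+1}-a_{i+1}\chi(\xi_i/a_i).$$

This map is $(a_n/4)$-triangular. Its derivative differs from the identity by at most $1/2$ and has Lipschitz constant $1/2$. So twice the operator (4) belongs to the class, with $r_0=1$.

If $|A(\xi)|<a_n/2$, then successively $\xi_i>a_i/2$ for all i. Lemma 1 therefore gives $\tau\geqslant a_n\geqslant(4D)^{-2^m}$. Hence $m\geqslant1$ and $m\geqslant\log_2\log_2(1/\tau)-{\rm const}$. The three lower bounds for m together imply the assertion. ∎

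Remark 2. The conditions on $D_k$ in part A hold for $D_k=[F'(x_k)]^+$. They also hold for the Levenberg–Marquardt operators

$$D_k=\bigl([F'(x_k)]^*F'(x_k)+\alpha_kI\bigr)^{-1}[F'(x_k)]^*,\qquad0<\alpha_k\leqslant\min\{1/2,r_k\},$$

since then $\|D_k\|\leqslant1$ and $\|\Pi-F'(x_k)D_k\|\leqslant\alpha_k$. With these parameters, the two-parameter damping of [1] is optimal in order.

Remark 3. The constant $c_0$ obtained here is very small, and the best constant is not determined. The dimension of the hard problems and our bound for their condition number both grow with h. The theorems assert nothing for a fixed dimension, for a fixed condition number, or for analytic operators.

## SUMMARY

Nonlinear equations in an infinite-dimensional Hilbert space are considered under the global conditions that $F'$ is L-Lipschitz and $\|[F']^{-1}\|\leqslant C$. For $h=C^2L\|F(x_0)\|\geqslant1$, the worst-case number of rounds of evaluations needed to reach a normalized residual $\tau\leqslant1/4$ is shown to be of the exact order $h+\log\log(1/\tau)$. The lower bound covers randomized and parallel methods that use derivatives of any order. Suitably damped Newton and Levenberg–Marquardt methods attain it, also for least squares problems whose Lipschitz derivative has constant range and a uniformly bounded pseudoinverse.
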